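# Rule Extraction by Frequency Can Need Exponentially Many Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

SIRUS turns a random forest into a list of rules by keeping the nodes that occur most often. We determine how long this list must be to be accurate, in the large-sample regime of its stability theory. Suppose that the $p$ inputs are independent and that the regression function combines $s$ rules of at most $d\ge2$ conditions, with generic weights and one quantile threshold per variable. Let the trees have depth $d$ and $\mathtt{mtry}=p/h$, with $h\ge2$ an integer. In the worst case over models and dimensions $p\ge4d^2s^2$, the number of selected rules needed to span the regression function has exact order
$$h^d(1-1/h)^{-d(d-1)s}.$$
With the default settings this order is $(9/4)^s$, attained in a dimension exponential in $s$. Tuning $\mathtt{mtry}$ lowers it to $s^d$, and no value $\mathtt{mtry}\ge2$ does better. With the default settings and any $p\ge s$ divisible by three, we also construct an $s$-rule model on which every list shorter than $p-1$ explains a fraction $O(\log p/s)$ of the signal variance.

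## 1 Introduction

A short list of if-then rules can be read and checked by hand, which a random forest (Breiman, 2001) cannot. Several methods therefore grow a tree ensemble and retain a few of its nodes. RuleFit (Friedman and Popescu, 2008) and Node harvest (Meinshausen, 2010) choose these nodes by a sparse regression. SIRUS (Bénard et al., 2021a,b) ranks them by their frequency in the forest, in order to make the choice stable.

Bénard et al. (2021a) require an interpretable model to be simple, stable, and predictive. Their theorem concerns stability. Simplicity and predictivity are supported by experiments, in which about ten rules often compete with much longer lists, even after noise variables are added. It is natural to seek a guarantee for these two properties as well: if the truth consists of $s$ rules of the form that SIRUS produces, are $O(s)$ of the most frequent rules enough to describe it?

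The closest theoretical work is by Behr et al. (2022), who recover disjoint Boolean interactions from a forest with $\mathtt{mtry}$ proportional to $p$. They use deep trees and a different statistic, which ignores cuts of small gain. Our block example belongs to their model class. Mei et al. (2024) describe population forests through feature subsampling and tie-breaking among noise variables, and find that both can help prediction. The same two effects drive our lower bounds.

Several related phenomena are known. Trees represent additive structure inefficiently (Tan et al., 2022). In stability selection (Meinshausen and Bühlmann, 2010), interchangeable variables share their votes (Faletto and Bien, 2022). In finite samples, impurity importance can rank independent noise above correlated signal (arXiv:2612.38959). The trade-off between the length and accuracy of extracted lists has also been studied empirically (Rapp et al., 2019). We know of no earlier bound on the length of an accurate frequency-ranked list.

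This article answers the question above in the negative, with matching upper and lower bounds. The lower bounds use independent inputs and models in which every relevant variable is visible to the CART criterion. Thus neither correlation nor an XOR-type interaction is responsible. They hold for any linear aggregation of the selected rules, and allow the frequency threshold to depend on the data as long as it stays above an arbitrarily small constant. The upper bound concerns the span of the selected rules, so it allows unconstrained weights. In all results, the distribution is fixed and the sample size tends to infinity.

Section 2 recalls the algorithm, Section 3 introduces the examples, and Section 4 states the results. Section 5 concludes. The proofs are in the Supplementary Material.

## 2 SIRUS Algorithm

We observe an i.i.d. sample $\mathscr D_n$ of pairs distributed as $(\mathbf X,Y)\in\mathbb R^p\times\mathbb R$, and write $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. Integers $q\ge2$ and $d\ge2$ are fixed. The default settings of Bénard et al. (2021a) are $q=10$, $d=2$, and $\mathtt{mtry}=\lfloor p/3\rfloor$, with a minimum of two candidates. In our statements, "default" means $d=2$ and $\mathtt{mtry}=p/3$.

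**Rule generation.** The empirical $q$-quantiles of each variable are computed on $\mathscr D_n$. Each of $M_n$ trees is grown to depth $d$ on $a_n$ observations drawn without replacement. At each node, a *candidate set* of $\mathtt{mtry}$ variables is drawn uniformly and independently. Among the quantile cuts of these variables, one with the largest CART gain is used. Every non-root node defines a path $\mathscr P$, the sequence of cuts and sides leading to it, and hence a rectangle. The *support* of a path is the set of variables that it cuts.

**Rule selection.** The frequency of a path is the fraction of trees that contain it. Paths of frequency larger than $p_0$ are selected. One may also pool paths that differ only in the order of their conditions. All our results hold with or without pooling.

**Rule set post-treatment.** The selected rules are scanned by decreasing frequency, with ties broken arbitrarily. A rule is dropped if its indicator is a linear combination of a constant and of earlier indicators. Let $V_n(p_0)$ be the span of the constants and the selected indicators. The resulting list has length
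$$k_n(p_0)=\dim V_n(p_0)-1.$$

**Rule aggregation.** The rule $\hat g_{\mathscr P}$ predicts the sample mean of $Y$ inside its rectangle, or outside it, according to the position of the query point. SIRUS combines these rules by ridge regression, with an intercept, non-negative weights $\beta$, and penalty $\lambda\|\beta\|_2^2$ added to the mean squared error. Any such combination lies in $V_n(p_0)$. The fraction of signal variance that it leaves unexplained is therefore at least
$$e_n(p_0)=\min_{f\in V_n(p_0)}\frac{\int(m-f)^2\,d\mathbb P_{\mathbf X}}{\operatorname{Var}m(\mathbf X)}.$$

## 3 Examples

**Rule models.** Give each variable $j$ one of its theoretical $q$-quantiles as a threshold, and let $Z_j$ indicate that $X^{(j)}$ is at least this threshold. An *$s$-rule model* is a function
$$m=b_0+\sum_{i=1}^s b_iR_i,$$
where each $R_i$ is a product of between one and $d$ factors $Z_j$ or $1-Z_j$ in distinct variables. Variables that occur in some $R_i$ are *relevant*. The others are *noise variables*.

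In both examples below, all thresholds are the top quantile, so that $\mathbb P(Z_j=1)=\theta:=1/q$.

**The block model.** Let $S_1,\dots,S_s$ be disjoint sets of $d$ variables, let $1\le r<s$, and put
$$m=2q^{d-1}\sum_{i\le r}\prod_{j\in S_i}Z_j+\sum_{i>r}\prod_{j\in S_i}Z_j. \tag{1}$$
The first $r$ blocks and their variables are called *strong*, and the other blocks *weak*.

Informally, take $d=2$, $\mathtt{mtry}=p/3$, and one weak block. A tree finds the weak rule only if about $2s$ variables are absent from two successive candidate sets. This has probability of order $(2/3)^{4s}$. A noise variable reaches the root when they are absent only once, an event of probability about $(2/3)^{2s}$ that is shared among the noise variables. Of order $(3/2)^{2s}$ noise variables can therefore all outrank the weak rule.

**The hub model.** Number the variables from $0$ to $p-1$, with $p\ge s$, and put
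$$m=Z_0\Big(2d\theta+\sum_{j=1}^{s-1}v_j(Z_j-\theta)\Big),\qquad v_j=2-j/s. \tag{2}$$
This is a combination of the $s$ rules $Z_0$ and $Z_0Z_j$. Trees often cut the hub variable $0$ first, and $m$ is constant in the left child. The cuts made in that child produce many frequent but useless rules.

## 4 Theoretical Analysis

We use the following assumptions.

**(A1)** $a_n\to\infty$, $a_n/n\to0$, and $M_n\to\infty$.

**(A2)** The coordinates of $\mathbf X$ are independent standard Gaussians, and $Y=m(\mathbf X)+\varepsilon$. The noise $\varepsilon$ is independent of $\mathbf X$, centered, bounded, and has a density.

**(A3)** Fix the values of fewer than $d$ of the $Z_j$. Consider any other variable $j$ that occurs in a rule $R_i$ not forced to zero by these values. Then the conditional mean of $m$ differs between $Z_j=0$ and $Z_j=1$.

For rule models, (A1) and (A2) imply the assumptions of the stability theorem of Bénard et al. (2021a). Gaussian marginals are only a convenience, since the algorithm depends on ranks.

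Assumption (A3) holds when all weights $b_i$ are positive and all factors have the form $Z_j$, as in (1). It also holds for (2), where the difference of means is at least $2\theta$ for the hub, and equals $v_j$ or $\theta v_j$ for variable $j$. Finally, for any given rules, it holds for Lebesgue-almost all weights, because each difference of means is a non-zero linear form in $(b_i)$.

Below, "with high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The number $\delta>0$ is arbitrary and fixed. The positive constants $c$ and $C$ depend only on $d$ and $q$.

**Theorem 1.** *Assume (A1) and (A2). Let $s,h\ge2$ be integers and set*
$$\kappa=h^d(1-1/h)^{-d(d-1)s}.$$
*Consider dimensions $p\ge4d^2s^2$ divisible by $h$, and let $\mathtt{mtry}=p/h$.*

*(i) There is such a dimension for which model (1) with $r=s-1$ has the following property: w.h.p., every $p_0\ge\delta$ satisfies*
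$$k_n(p_0)\ge c\kappa\quad\text{or}\quad e_n(p_0)\ge c/s.$$

*(ii) For every such dimension and every $s$-rule model satisfying (A3), there is a fixed $p_0>0$ such that $k_n(p_0)\le C\kappa$ w.h.p. and $e_n(p_0)\to0$ in probability.*

With the default settings, $\kappa=9\,(9/4)^s$. The dimension in (i) is then exponential in $s$, which is unavoidable since there are only $O((pq)^d)$ paths.

The choice $h=s$ gives $\kappa\le4^{d(d-1)}s^d$, so a smaller $\mathtt{mtry}$ removes the exponential growth. The next result shows that tuning cannot improve on $s^d$, even if it uses the data: a single distribution defeats all values at once.

**Theorem 2.** *Assume (A1) and (A2), and consider model (1) in any dimension $p\ge ds$. W.h.p., for every $\mathtt{mtry}\in\{2,\dots,p\}$ and every $p_0\ge\delta$,*
$$k_n(p_0)\ge\binom{dr}{d}\quad\text{or}\quad e_n(p_0)\ge\frac{(q-1)^d}{q^d-1}\cdot\frac{s-r}{s-r+4q^{2d-2}r}.$$

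For $r=s-1$, the list needs about as many rules as there are $d$-subsets of the relevant variables. Moreover, for any budget of $o(s^d)$ rules, one can choose $r=o(s)$ so that the first alternative exceeds the budget. With $d=2$ and $q=10$, the unexplained fraction is then at least $9/11-o(1)$.

When $\mathtt{mtry}/p$ is constant, even exponentially long lists can miss almost all of the signal.

**Theorem 3.** *Assume (A1) and (A2). Let $s,h\ge2$ be integers, let $p\ge s$ be divisible by $h$, and let $\mathtt{mtry}=p/h$. In model (2), w.h.p., every $p_0\ge\delta$ satisfies*
$$k_n(p_0)\ge p-1\quad\text{or}\quad 1-e_n(p_0)\le C\,\frac{h\log p}{s}.$$

The rules of model (2) have at most two conditions, whereas the tree depth $d$ is any fixed number. Growing the trees a few levels deeper therefore does not help.

The length $k_n$ counts the rules passed to the ridge regression, which may give some of them zero weight. This pruning does not remove the exponential growth.

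**Proposition 1.** *Assume (A1) and (A2), and let $d=2$ and $\mathtt{mtry}=p/3$. For every fixed $\lambda>0$ and all sufficiently large $s$, there are a dimension $p$, an $s$-rule model satisfying (A3), and $\eta>0$ with the following property. W.h.p., for every $p_0\ge\delta$, either $e_n(p_0)\ge\eta$ or at least $c\,(9/4)^s$ rules receive a positive weight.*

These lower bounds are not a necessary cost of stability. Order all sets of paths by size and then lexicographically, and return the first whose least-squares training error is within $n^{-1/4}$ of the minimum. Each of the finitely many training errors is within $O_{\mathbb P}(n^{-1/2})$ of its population value. Hence, w.h.p., this exhaustive search returns the first set whose theoretical rules span $m$. That set has at most $s$ elements and is the same for independent samples.

## 5 Conclusion

In large samples, the frequency of a node reflects how its variables rank against the others. It does not measure what the node adds to the rules already selected. For the rule models of Theorem 1, we determined the resulting worst-case list length up to a constant factor. It is exponential in $s$ with the default $\mathtt{mtry}$, and of order $s^d$ with the best one. A guarantee of order $s$ would require a change to the algorithm beyond tuning $p_0$ and $\mathtt{mtry}$.

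These worst-case limits do not contradict the experiments of Bénard et al. (2021a), which involve few relevant variables and moderate samples. They suggest taking $\mathtt{mtry}$ of order $p/s$ when about $s$ rules are expected. The corresponding question for small subsamples, where sampling noise blurs the ranks, remains open.

## References

Behr, M., Wang, Y., Li, X., and Yu, B. (2022). Provable Boolean interaction recovery from tree ensemble obtained via random forests. *Proceedings of the National Academy of Sciences*, 119. arXiv:2102.11800.

Bénard, C., Biau, G., Da Veiga, S., and Scornet, E. (2021a). Interpretable random forests via rule extraction. *AISTATS*. arXiv:2004.14841.

Bénard, C., Biau, G., Da Veiga, S., and Scornet, E. (2021b). SIRUS: Stable and interpretable rule set for classification. *Electronic Journal of Statistics*, 15:427–505.

Breiman, L. (2001). Random forests. *Machine Learning*, 45:5–32.

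Faletto, G. and Bien, J. (2022). Cluster stability selection. arXiv:2201.00494.

Friedman, J. and Popescu, B. (2008). Predictive learning via rule ensembles. *The Annals of Applied Statistics*, 2:916–954.

Mei, T., Fan, Y., and Lv, J. (2024). Exogenous randomness empowering random forests. arXiv:2411.07554.

Meinshausen, N. (2010). Node harvest. *The Annals of Applied Statistics*, 4:2049–2072.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *Journal of the Royal Statistical Society, Series B*, 72:417–473.

Rapp, M., Loza Mencía, E., and Fürnkranz, J. (2019). Simplifying random forests: On the trade-off between interpretability and accuracy. arXiv:1911.04393.

Tan, Y. S., Agarwal, A., and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. *AISTATS*.

*When independent noise outranks correlated signal: Max-selection bias in random forests* (2026). arXiv:2612.38959.

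---

# Supplementary Material

## S1 Preliminary Lemmas

Write $\mu=\mathtt{mtry}$, $\gamma=\mu/p$, and $\rho=1-\gamma$. For $1\le t\le p$, let $u_t$ be the probability that a candidate set misses $t$ given variables. Let $w_t$ be the probability that it contains one given variable and misses $t-1$ other given variables.

**Lemma 1.** *If $\mu\ge2$ and $w_{t+1}>0$, then $w_{t+1}<w_t$. If $\gamma\le1/2$, then*
$$u_t\le\rho^t,\qquad w_t\le3\gamma\rho^{t-1}.$$
*If $\gamma\le1/2$ and $p\ge4t^2$, then $u_t\ge\rho^t/2$ and $w_t\ge\gamma\rho^t/2$.*

*Proof.* We have
$$u_t=\prod_{i=0}^{t-1}\frac{(p-\mu-i)_+}{p-i},\qquad w_t=\gamma\prod_{i=0}^{t-2}\frac{(p-\mu-i)_+}{p-1-i}.$$
The factors of the first product are at most $\rho$. Those of the second are at most $(p-\mu)/(p-1)=\rho(1+1/(p-1))$, which is less than one when $\mu\ge2$. This proves the monotonicity and the upper bounds. For the lower bounds, every factor is at least $\rho-t/p\ge\rho(1-2t/p)$, and $(1-2t/p)^t\ge1-2t^2/p\ge1/2$. ∎

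A *cell* is a non-empty rectangle $H$ defined by fewer than $d$ cuts at theoretical quantiles. Its empirical version uses the empirical quantiles with the same indices. For a cut that divides $H$, with left indicator $B$, the theoretical CART gain is
$$\operatorname{Cov}(Y,B\mid H)^2/\operatorname{Var}(B\mid H).$$
The empirical gain is the same expression computed on the subsample, with empirical quantiles.

If variable $j$ is not constrained in $H$, define its *effect* by
$$\Delta_H(j)=\mathbb E[m\mid H,Z_j=1]-\mathbb E[m\mid H,Z_j=0].$$
In a rule model, a cut on $j$ then has gain $\Delta_H(j)^2\operatorname{Cov}(Z_j,B)^2/\operatorname{Var}B$. By Cauchy–Schwarz, the best gain on $j$ is
$$\Delta_H(j)^2\operatorname{Var}Z_j. \tag{3}$$
If the effect is non-zero, this gain is attained only at the threshold defining $Z_j$.

**Lemma 2.** *Assume (A1) and (A2), and let $m$ be a rule model.*

*(a) Let $\mathcal G_n$ be the following event on the data and one subsample: every box of the empirical quantile grid meets the subsample, and all strict inequalities between theoretical gains in a common cell also hold for the empirical gains. Then $\mathbb P(\mathcal G_n\mid\mathscr D_n)\to1$ in probability.*

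*(b) Let $H$ be a cell. Let $U$ be a non-empty set of variables that are not constrained in $H$ and on which $m$ does not depend in $H$. For $j\in U$, let $\psi_n$ be the probability, given $\mathscr D_n$, that the best empirical cut of $H$ among the variables of $U$ is on $j$. Then $\psi_n\to1/|U|$ in probability.*

*Proof.* Consider the cuts at an empirical quantile and at its theoretical counterpart. Up to $O(1)$, the number of sample points on which they disagree is the absolute deviation of a binomial variable from its mean. Its expectation is $O(\sqrt n)$. A subsample therefore contains $O_{\mathbb P}(a_n/\sqrt n)=o_{\mathbb P}(\sqrt{a_n})$ such points. Consequently, replacing empirical by theoretical quantiles changes any subsample sum of bounded terms by $o_{\mathbb P}(\sqrt{a_n})$.

Unconditionally, a subsample is an i.i.d. sample of size $a_n$. The law of large numbers gives the convergence of the finitely many box masses and gains. Hence $\mathbb P(\mathcal G_n)\to1$, and (a) follows from Markov's inequality.

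For (b), let $I$ index the subsample and put $\bar y=\mathbb E[Y\mid H]$. For $j\in U$ and $1\le\ell<q$, let $B_{j\ell}$ indicate that $X^{(j)}$ lies below its quantile of order $\alpha_\ell=\ell/q$. Define
$$W_{j\ell}=a_n^{-1/2}\sum_{i\in I}\mathbf 1_{\mathbf X_i\in H}\,(Y_i-\bar y)\big(B_{j\ell}(\mathbf X_i)-\alpha_\ell\big).$$
Given $H$, the variables in $U$ are independent of each other and of $Y$, so the summands are centered. Centering at the empirical means instead of $\bar y$ and $\alpha_\ell$ changes the empirical covariance by $O_{\mathbb P}(1/a_n)$. Together with the first paragraph, this shows that $a_n$ times the empirical gain of the cut $(j,\ell)$ equals
$$\frac{W_{j\ell}^2}{\mathbb P(H)^2\alpha_\ell(1-\alpha_\ell)}+o_{\mathbb P}(1). \tag{4}$$

The vector $W$ has a centered Gaussian limit. Its blocks for different $j$ are uncorrelated, and each has covariance matrix
$$\mathbb P(H)\operatorname{Var}(Y\mid H)\big(\min(\alpha_\ell,\alpha_{\ell'})-\alpha_\ell\alpha_{\ell'}\big)_{\ell,\ell'}.$$
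Since $\operatorname{Var}(Y\mid H)>0$, the limiting maxima of (4) over $\ell$ are i.i.d. and have no atoms. Thus $\mathbb E\psi_n\to1/|U|$.

Now draw a second subsample $I'$ independently. We have $\mathbb E|I\cap I'|/a_n=a_n/n\to0$, so deleting the common points changes $W$ and its analogue $W'$ by $o_{\mathbb P}(1)$. Therefore $(W,W')$ converges to two independent copies of the Gaussian limit. Since $\mathbb E\psi_n^2$ is the probability that $j$ wins in both subsamples, it tends to $1/|U|^2$. This proves (b). ∎

We apply Lemma 2 as follows. Candidate sets are independent across nodes and independent of the subsample. On $\mathcal G_n$, we can therefore bound the probability of an event about one tree by multiplying probabilities about candidate sets. Given $\mathscr D_n$, the trees are i.i.d., and $M_n\to\infty$. The same bound thus holds for the frequency of the event in the forest, up to $o_{\mathbb P}(1)$. There are finitely many paths, so strict inequalities between such bounds hold w.h.p. for all the corresponding frequencies at once.

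**Lemma 3.** *Assume (A2). Let $S$ be a non-empty set of variables, and let $\varphi_j$ be a centered bounded function of $X^{(j)}$ for each $j\in S$. Then $\prod_{j\in S}\varphi_j$ is orthogonal to the constants and to the indicator of every rectangle whose support does not contain $S$. Moreover, $k_n(p_0)$ is at least the number of distinct supports of selected paths.*

*Proof.* The first claim follows by integrating out a variable of $S$ that is not constrained.

For the second, take one rectangle for each support, and suppose that a non-trivial combination of their indicators is constant. Among the rectangles with a non-zero coefficient, choose one whose support $S$ is maximal. Let $\varphi_j$ be the centered indicator of its side in direction $j$. The product $\prod_{j\in S}\varphi_j$ has a positive inner product with this indicator and is orthogonal to all the other terms, a contradiction. ∎

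## S2 Proof of Theorem 2: Arbitrary mtry

We prove Theorem 2 first, since Theorem 1 uses it. It suffices to treat one value $\mu\ge2$. Put $\nu=d!$ if paths are pooled, and $\nu=1$ otherwise. Call a path *weak* if its support is a weak block.

**(i) Frequency of weak paths.** A weak path cuts each variable of its block exactly once. In every cell along it, the next variable has effect between $0$ and $1$, while all $dr$ strong variables have effect $2$. By (3), on $\mathcal G_n$, each candidate set must contain the next variable and miss all the strong ones. Every weak path therefore has frequency at most
$$\nu\,w_{dr+1}^d+o_{\mathbb P}(1). \tag{5}$$

**(ii) Frequency of their competitors.** Take any $d$ distinct strong variables, in any order. Consider the path that cuts each at the top quantile and goes right. In every cell along it, the next variable has effect at least $2$, and all variables that are not strong have effect between $0$ and $1$. On $\mathcal G_n$, the required cut is therefore made whenever the candidate set contains the next variable and no other strong variable.

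Two orderings of these conditions cannot occur in the same tree. Hence every $d$-set of strong variables is the support of a path of frequency at least
$$\nu\,w_{dr}^d-o_{\mathbb P}(1).$$

If $w_{dr+1}=0$, then w.h.p. no weak path is selected for any $p_0\ge\delta$. Otherwise, $w_{dr}>w_{dr+1}$ by Lemma 1. In that case, w.h.p., any threshold that selects a weak path also selects $\binom{dr}{d}$ distinct supports, and Lemma 3 gives $k_n(p_0)\ge\binom{dr}{d}$.

**(iii) Error without weak paths.** Suppose that no weak path is selected. For $i>r$, let $\phi_i=\prod_{j\in S_i}(Z_j-\theta)$. These functions are mutually orthogonal. Since supports have at most $d$ elements, Lemma 3 shows that they are also orthogonal to $V_n(p_0)$. Moreover,
$$\langle m,\phi_i\rangle=\|\phi_i\|^2=\theta^d(1-\theta)^d.$$
By Bessel's inequality, $\|m-f\|^2\ge(s-r)\theta^d(1-\theta)^d$ for all $f\in V_n(p_0)$. Dividing by
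$$\operatorname{Var}m=(4q^{2d-2}r+s-r)\,\theta^d(1-\theta^d)$$
gives the stated bound on $e_n(p_0)$. ∎

## S3 Proof of Theorem 1: Exact Order

Here $\gamma=1/h$ and $\rho\ge1/2$. Since $1/\rho\ge\exp(1/h)$,
$$\kappa\ge h^2\qquad\text{and}\qquad\kappa\ge\big(h\exp(s/h)\big)^d\ge s^d. \tag{6}$$

**(i) Lower bound.** Take model (1) with $r=s-1$, and let $N=ds$. By step (iii) of Section S2, $e_n(p_0)\ge c/s$ unless a weak path is selected. It remains to choose $p$ so that selecting a weak path forces $k_n(p_0)\ge c\kappa$.

Put $K=d!\,3^d\,2^{d^2}$, and note that $\gamma^d\rho^{dN}=\rho^N/\kappa$. By (5) and Lemma 1, up to $o_{\mathbb P}(1)$, a weak path has frequency at most
$$d!\,(3\gamma\rho^{N-d})^d\le K\rho^N/\kappa. \tag{7}$$

With probability $u_N$, the root candidate set consists of noise variables, and it is then a uniform subset of them. By Lemma 2(b), each noise variable is cut at the root with frequency at least $u_N/(p-N)-o_{\mathbb P}(1)$. For $p\ge4N^2$, one of its $q-1$ cuts therefore has frequency, up to $o_{\mathbb P}(1)$, at least
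$$\frac{u_N}{(p-N)(q-1)}>\frac{\rho^N}{2pq}. \tag{8}$$

Let $c_1=1/(2qK)$ and $p^\star=h\lfloor c_1\kappa/h\rfloor$. There are two cases.

*Case $p^\star\ge4N^2$.* Choose $p=p^\star$, so that $c_1\kappa/2\le p\le c_1\kappa$. By (7) and (8), w.h.p. every noise variable supports a one-cut path that is more frequent than all weak paths. If a weak path is selected, Lemma 3 gives
$$k_n(p_0)\ge p-N\ge p/2\ge c_1\kappa/4.$$

*Case $p^\star<4N^2$.* By (6), $c_1\kappa<4N^2+h\le4N^2+\sqrt\kappa$. Hence $\kappa\le C's^2$, where $C'$ depends only on $d$ and $q$. Choose $p=4N^2h$, so that $\mathtt{mtry}\ge2$. By Section S2, w.h.p., selecting a weak path forces
$$k_n(p_0)\ge\binom{d(s-1)}{d}\ge(s-1)^d\ge\frac{s^2}{4}\ge\frac{\kappa}{4C'}.$$

**(ii) Upper bound.** Let $N\le ds$ now be the number of relevant variables.

Consider a cell that fixes the values of $Z_j$ for $j\in J$, where $|J|<d$. Call a variable *live* in this cell if it lies outside $J$ and occurs in a rule $R_i$ that is not forced to zero. A path is *regular* if each of its cuts is made on a live variable, at that variable's threshold.

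By (A3), live variables have a positive best gain. All other variables have gain zero, because $m$ does not depend on them in the cell. Thus, on $\mathcal G_n$, a regular path is continued regularly whenever the candidate set contains a live variable.

*Accuracy.* Each $R_i$, with its factors in any order, defines a regular path. On $\mathcal G_n$, its next cut is made if the candidate set contains the required variable and no other relevant one. Its frequency is thus at least $w_N^d-o_{\mathbb P}(1)$. Set
$$p_0=w_N^d/2\ge2^{-d-1}\gamma^d\rho^{dN},$$
where the inequality follows from Lemma 1. W.h.p., all $s$ paths are selected. Since empirical quantiles converge, $e_n(p_0)\to0$ in probability.

*Number of live variables.* Let $N'$ be the smallest number of live variables in a cell of the above form. In a cell attaining this minimum, suppose that $t$ rules are forced to zero. Each of them contains a variable of $J$, and hence at most $d-1$ variables outside $J$. Therefore
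$$N\le N'+(d-1)t+(d-1),\qquad N'\le d(s-t).$$
It follows that
$$dN-N'\le(d-1)N'+d(d-1)(t+1)\le d(d-1)(s+1). \tag{9}$$

*Length.* There are at most $2(2ds)^d$ regular paths, which is at most $C\kappa$ by (6).

On $\mathcal G_n$, a tree contains an irregular path only if the candidate set misses all live variables at the root or at some node reached by a regular path. A tree has fewer than $2^d$ internal nodes, so this has probability at most $2^d\rho^{N'}$. It also has fewer than $2^{d+1}$ paths. Hence, w.h.p., the frequencies of all irregular paths sum to at most $2^{2d+2}\rho^{N'}$. By (9), the number of them that are selected is at most
$$\frac{2^{2d+2}\rho^{N'}}{p_0}\le2^{3d+3}\gamma^{-d}\rho^{-(dN-N')}\le2^{3d+3+d(d-1)}\kappa.$$
With pooling, the same bound applies to the classes that contain no regular path. Post-treatment only shortens the list, so $k_n(p_0)\le C\kappa$ w.h.p. ∎

## S4 Proof of Theorem 3: Explained Variance

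Put $\tau=1/(2hpq)$.

**(i) Thresholds $p_0\le\tau$.** At the root, the hub has effect $2d\theta$, and every other effect lies in $[0,2\theta)$. On $\mathcal G_n$, the root is therefore cut on the hub, at the top quantile, whenever the hub is a candidate. This has probability $\gamma$.

In the left child, $m=0$, and the candidate set misses the hub with probability $\rho$. By Lemma 2(b), for every $j\ne0$, some path with support $\{0,j\}$ has frequency, up to $o_{\mathbb P}(1)$, at least
$$\frac{\gamma\rho}{(p-1)(q-1)}>\tau.$$
By Lemma 3, w.h.p., $k_n(p_0)\ge p-1$ for all $p_0\le\tau$.

**(ii) Thresholds $p_0>\tau$.** Call a path *idle* if it goes left at some cut on the hub. This property does not depend on the order of its conditions.

Consider a path that is not idle and that cuts a variable $j$ with $d<j<s$. Let $H$ be the cell in which it first cuts $j$. Then $\mathbb P(Z_0=1\mid H)>0$, and every unconstrained variable $i\in\{1,\dots,s-1\}$ has effect $v_i\,\mathbb P(Z_0=1\mid H)$. At least $j-d$ of these variables have index smaller than $j$, and hence a larger effect. On $\mathcal G_n$, the candidate set must miss all of them. A union bound over the internal nodes shows that the path has frequency at most $2^d\rho^{j-d}+o_{\mathbb P}(1)$.

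We have $2^d\rho^{j-d}<\tau$ whenever
$$j>L:=d+h\log(2^{d+1}hpq).$$
Thus, w.h.p. and for all $p_0>\tau$, every selected path involving a variable $j$ with $L<j<s$ is idle.

Let $A_n$ be the set of inputs whose hub coordinate exceeds both its empirical and its theoretical top quantile. Then $\mathbb P_{\mathbf X}(A_n)\to\theta$ in probability. Indicators of idle paths vanish on $A_n$. On this set, no function $f\in V_n(p_0)$ depends on the variables $j$ with $L<j<s$. Conditioning on all the other variables gives
$$\int(m-f)^2\,d\mathbb P_{\mathbf X}\ge\mathbb P_{\mathbf X}(A_n)\,\theta(1-\theta)\sum_{L<j<s}v_j^2.$$
On the other hand,
$$\operatorname{Var}m=\theta^2(1-\theta)\Big(4d^2\theta+\sum_{j=1}^{s-1}v_j^2\Big).$$
Since $1\le v_j\le2$ and $\theta\le1/2$, we obtain, uniformly in $p_0>\tau$,
$$1-e_n(p_0)\le\frac{2d^2+4L}{s-1}+o_{\mathbb P}(1).$$
Finally, $2\le h\le p$, so $L$ is at most a constant multiple of $h\log p$. ∎

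## S5 Proof of Proposition 1: Ridge Aggregation

Take model (1) with $d=2$ and $s-1$ blocks, exactly one of which is weak. Add the term $AZ_0$ in a new variable, again with the top quantile as threshold. The constant $A>2q$ is chosen below. Variable $0$ then has the largest effect in every cell that does not constrain it.

There are $N=2s-1$ relevant variables. Let $p$ be the largest multiple of three not exceeding $(3/2)^N/(66q)$. For large $s$, we have $p\ge4N^2$, and $p$ has order $(9/4)^s$. Note that $p$ does not depend on $A$.

**(i) Contents of the list.** If no weak path is selected, the argument of Section S2(iii) gives
$$e_n(p_0)\ge\eta:=\theta^2(1-\theta)^2/\operatorname{Var}m.$$
Suppose from now on that a weak path is selected. As in (5), its frequency is, up to $o_{\mathbb P}(1)$, at most $2w_{N-1}^2\le11\rho^{2N}$.

The root is cut on variable $0$ with limiting probability $1/3$. In its left child, the candidate set consists of noise variables with probability $u_N$. As in (8), w.h.p., every noise variable $j$ gives a path with support $\{0,j\}$ whose frequency exceeds $\rho^N/(6pq)\ge11\rho^{2N}$ by a fixed margin. All these paths are selected.

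Post-treatment preserves $V_n(p_0)$. By the orthogonality in Lemma 3, the list must therefore retain a rule with support $\{0,j\}$ for every noise variable $j$. W.h.p., this rule cuts variable $0$ at the top quantile, since by (3) the other choices have frequency $o_{\mathbb P}(1)$.

The one-cut rule $\hat g_0$ on variable $0$ has limiting frequency $1/3$. Up to $o_{\mathbb P}(1)$, other one-cut rules have frequency at most $w_2<1/3$, and two-cut rules at most $2/9$. Hence $\hat g_0$ is the first rule of the list w.h.p.

**(ii) The first rule has weight at least $1/2$.** Let $\hat f$ be the ridge fit, and let a subscript $n$ denote moments over $\mathscr D_n$. Each rule equals a constant plus $D_{\mathscr P}\mathbf 1_{\mathscr P}$, where
$$D_{\mathscr P}=\operatorname{Cov}_n(\mathbf 1_{\mathscr P},Y)/\operatorname{Var}_n(\mathbf 1_{\mathscr P}).$$
The optimality conditions of the non-negative ridge problem are
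$$\lambda\hat\beta_{\mathscr P}=\big(D_{\mathscr P}\operatorname{Cov}_n(\mathbf 1_{\mathscr P},Y-\hat f)\big)_+. \tag{10}$$
Write $\hat\beta_{(0)}$ and $D_{(0)}$ for the values associated with $\hat g_0$.

The feasible fit $\hat g_0$ has objective value $\sigma^2+\lambda+o_{\mathbb P}(1)$, where $\sigma^2=\operatorname{Var}(Y-AZ_0)$ does not depend on $A$. By optimality of $\hat f$ and the triangle inequality,
$$\operatorname{Var}_n(\hat f-\hat g_0)\le4(\sigma^2+\lambda)+o_{\mathbb P}(1).$$

There are finitely many possible post-treated lists. For each, the covariance matrix of the indicators converges to a positive definite matrix that does not depend on $A$. Hence, w.h.p.,
$$|\hat\beta_{(0)}-1|\,|D_{(0)}|\le K'$$
for some constant $K'$ that does not depend on $A$. Since $|D_{(0)}|\to A$ in probability, any $A>\max(2q,2K')$ gives $\hat\beta_{(0)}\ge1/2$ w.h.p.

**(iii) Every noise variable is used.** Suppose that no rule involving the noise variable $j$ has a positive weight, so that $\hat f$ does not depend on $X^{(j)}$. Take a retained rule $\mathscr P$ with support $\{0,j\}$. Write $\mathbf 1_{\mathscr P}=\mathbf 1_Q\mathbf 1_B$, where $Q$ is one side of the cut defining $\hat g_0$, and $B$ is a condition on $X^{(j)}$ with limiting probability $\alpha\in(0,1)$.

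The coefficients of $\hat f$ are bounded, because $Y$ is bounded and $\lambda\|\hat\beta\|_2^2\le\operatorname{Var}_nY$. The law of large numbers therefore applies uniformly over the possible fits. Since $X^{(j)}$ is independent of $Y$ and the other inputs jointly,
$$\operatorname{Cov}_n(\mathbf 1_{\mathscr P},Y)=\alpha\operatorname{Cov}_n(\mathbf 1_Q,Y)+o_{\mathbb P}(1),$$
$$\operatorname{Cov}_n(\mathbf 1_{\mathscr P},Y-\hat f)=\alpha\operatorname{Cov}_n(\mathbf 1_Q,Y-\hat f)+o_{\mathbb P}(1).$$
By (10) applied to $\hat g_0$, the product of the two left-hand sides equals
$$\alpha^2\theta(1-\theta)\lambda\hat\beta_{(0)}+o_{\mathbb P}(1),$$
which is positive w.h.p. Then (10) gives $\hat\beta_{\mathscr P}>0$, a contradiction.

Thus, w.h.p. and simultaneously over the finitely many lists, each of the $p-N$ noise variables occurs in a rule of positive weight. A rule involves at most two variables, so there are at least $(p-N)/2\ge c\,(9/4)^s$ such rules. ∎
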